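# How Much Is Dynamic Pricing Worth under a Fixed Ordering Cost? Sharp Bounds for the Stationary Infinite Horizon Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare dynamic pricing with a single price in a stationary, single product inventory system with a fixed ordering cost and zero lead time. The *loss* of a policy is the amount by which its profit per period falls short of the monopoly profit that would be earned if ordering, holding and shortage were free. Suppose that review is periodic, shortages are backlogged, inventory costs are convex, and demand is nonnegative and stochastically decreasing in price. We prove that dynamic pricing removes at most a fraction $\theta=0.56714\ldots$ of the loss of the best single-price $(s,S)$ policy, where $\theta e^{\theta}=1$. This holds for average profit and, starting from an order, for discounted profit. Revenue need not be concave, and the price set may be finite. For average profit the constant is best possible, even within the model of Chen and Simchi-Levi. The bound extends to lost sales when fill rates are nondecreasing in price. For average profit under continuous review, compound Poisson demand and quasi-convex inventory costs, the sharp fraction is $1/4$. With $m$ prices it lies between $1/(4m)$ and $1/(2m)$.

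## 1 Introduction

Online stores and electronic shelf labels allow a seller to revise a price whenever its stock changes. Doing so requires demand estimates at many prices, a link between the pricing and replenishment systems, and customers who accept the changes. Before making this investment, a firm would like to know how much it can gain over one well chosen price.

The theory of joint pricing and replenishment has concentrated on the form of the optimal policy. Federgruen and Heching [9] treat linear ordering costs. With a fixed ordering cost, Chen and Simchi-Levi [4, 5] prove that an $(s,S,p)$ policy can fail to be optimal over a finite horizon, but is optimal in the stationary infinite horizon problem. They assume concave revenue and demand of the form $\alpha D(p)+\beta$. Related results cover continuous review [6], lost sales [7] and other sales levers [12].

The stationary model of [5] isolates the part of dynamic pricing that is driven by inventory. Without the fixed cost, one price is optimal from the first order on. With it, the optimal policy may charge a different price at every inventory level, and the structural theorem does not say what this variation earns. The benefit has been studied for deterministic demand by Stamatopoulos, Chehrazi and Bassamboo [15] and for Brownian demand by Chen, Wu and Yao [3].

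Worst-case guarantees for static prices are known for a stock that is not replenished [10, 13], for reusable resources [2] and for queues [1]. The closest work is by Elmachtoub, Sheth and Zhou [8], who analyze simple pricing policies in a continuous review inventory model with unit Poisson demand. Their guarantees bound revenue and cost separately, so they differ in kind from ours and are not superseded by them. We know of no earlier constant-factor guarantee for a single price in the periodic review model with a fixed cost and general demand.

Here we determine the exact worst case. Let $r^*$ be the largest expected revenue per period, net of purchase cost. Let $\Pi^*$ be the optimal profit per period, and $\Pi_1$ the best profit of an $(s,S)$ policy with one price. With backlogging, convex inventory costs and nonnegative demand that is stochastically decreasing in price, we prove that

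$$\Pi^*-\Pi_1\le\theta\,(r^*-\Pi_1),\qquad\text{where }\theta e^\theta=1. \tag{1}$$

Equivalently, the best single price loses at most $1/(1-\theta)=2.3102\ldots$ times as much as an optimal policy. For instance, if one price earns 95% of $r^*$, no dynamic policy earns more than 97.9%. The right side of (1) is obtained by solving classical $(s,S)$ problems. The bound also applies to finite price menus and nonconcave revenue, where the structural theory of [5] is unavailable.

Section 2 states the model. Sections 3 and 4 convert information about single-price policies into bounds on arbitrary pricing rules. Section 5 proves (1) and its sharpness for average profit. It also shows that no constant-factor guarantee holds if only the *mean* demand decreases in price. Sections 6 and 7 treat lost sales and continuous review, and Section 8 concludes.

## 2 The Model

In period $t=0,1,\ldots$ the firm raises its inventory level from $x_t$ to $y_t\ge x_t$, paying $k\ge0$ if it orders. It then selects a price $p_t$ from a compact set $P\subset\mathbb R$. Given the past, the demand $d_t$ is distributed as $D_{p_t}$, and $x_{t+1}=y_t-d_t$.

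We work with the transformed problem of [5], in which the unit purchase cost $c$ has been absorbed into the other terms. Thus $r(p)=(p-c)E D_p$ is the net revenue. The holding and shortage cost $h(x_{t+1})$ includes the term $(1-\gamma)cx_{t+1}$, where $\gamma\in(0,1]$ is the discount factor.

**Assumption 1** *Each $D_p$ is nonnegative and has finite mean. If $p\le q$, then $D_p$ is stochastically at least as large as $D_q$. The function $r$ is continuous on $P$.*

**Assumption 2** *The function $h$ is convex, $h\ge h(0)=0$, and $h(x)\to\infty$ as $|x|\to\infty$. Moreover, $G_p(y):=Eh(y-D_p)$ is finite for all $p$ and $y$.*

Nonnegative demand of the form $\alpha D(p)+\beta$, with $\alpha\ge0$ and $D$ decreasing, is stochastically decreasing in price. The condition $h\ge h(0)=0$ is a normalization: one can translate the inventory axis and move a constant from $h$ to $r$.

Let

$$r^*=\max_{p\in P}r(p),\qquad \ell(p)=r^*-r(p).$$

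The expected loss in period $t$ is

$$C_t=E\big\{k\,\mathbf 1\{\text{an order is placed in period }t\}+\ell(p_t)+G_{p_t}(y_t)\big\}.$$

The *loss* of a policy is $(1-\gamma)\sum_t\gamma^tC_t$ if $\gamma<1$, and $\liminf_T T^{-1}\sum_{t<T}C_t$ if $\gamma=1$. Its profit per period is $r^*$ minus its loss.

The horizon begins with an order: $k$ is paid in period 0, and $y_0$ may be chosen freely. For $\gamma<1$ this is the convention behind the quantity $c^\gamma$ in [5]. For $\gamma=1$ it does not affect the comparison.

Let $L^*$ be the infimum of the loss over all nonanticipating policies, including randomized ones. Let $L_1$ be the infimum over $(s,S)$ policies, $s\le S$, with a constant price. Inequality (1) says that $L^*\ge(1-\theta)L_1$. We often use the identities $e^{-\theta}=\theta=\ln(1/\theta)$.

Finally, we separate holding cost from shortage cost. Put

$$h_+(x)=h(\max\{x,0\}),\qquad B_p(y)=Eh(\min\{y-D_p,0\}),$$

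so that $G_p(y)=B_p(y)+Eh_+(y-D_p)$. The function $B_p(y)$ is convex and nonincreasing in $y$. By Assumption 1 it is also nonincreasing in $p$. Define

$$g_p(y)=B_p(y)+h_+(y)/\gamma. \tag{2}$$

This function charges a period for its own shortage and for the stock carried into it. Unlike $G_p$, it is always monotone in the price.

## 3 Preliminaries

A *run* is a process $y_{t+1}=y_t-d_t$, with no further orders, under an arbitrary starting level $y_0$ and an arbitrary nonanticipating pricing rule. As in Zheng [16] and in [5], we analyze a cycle by crediting a constant to each of its periods.

**Lemma 1** *Suppose that, for every run and every bounded stopping time $\tau\ge1$,*

$$E\sum_{t<\tau}\gamma^t\big[A-\ell(p_t)-G_{p_t}(y_t)\big]\le k. \tag{3}$$

*Then every policy has loss at least $A$. The same is true if runs and policies are both restricted to a subset of the prices.*

**Proof.** Cut the first $T$ periods at the order epochs, and apply (3) conditionally on the history at each such epoch. Summing gives $\sum_{t<T}\gamma^t(A-C_t)\le0$. Now let $T\to\infty$, first dividing by $T$ if $\gamma=1$. ∎

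The number $L_1$ is finite, and (1) is trivial if $L_1=0$. In the rest of this section and in Section 4, we choose the monetary unit so that

$$L_1=1.$$

Fix a price $q$ and a number $u$ with $0<u\le1-\ell(q)$. Write $B=B_q$ and $g=g_q$. The convex function $g$ tends to infinity in both directions. Let $z$ be a minimizer, and put

$$g_0=g(z),\qquad F(y)=(u-g(y))^+.$$

Let $Z_t$ denote the sum of $t$ independent copies of $D_q$.

**Lemma 2**

*(a) For all $p$ and $y$, $\ \ell(p)+G_p(y)\ge1-k$.*

*(b) If $x\ge z$ and $g(x)<u$, then*

$$\sum_{t\ge1}\gamma^tEF(x-Z_t)\le k-u+g_0.$$

*In particular, $k-u+g_0\ge0$ whenever $g_0<u$.*

**Proof.** Charging $p$ and restoring the level $y$ in every period has loss at most $k+\ell(p)+G_p(y)$. This gives (a).

For (b), choose $s<z$ with $g(s)=u$. Put $X_t=x-Z_t$, and let $\tau$ be the first time at which $X_t\le s$. If $\gamma=1$, then $D_q$ is not almost surely zero, since otherwise the level zero could be held forever at loss $\ell(q)<1$. Hence $E\sum_{t<\tau}\gamma^t$ is finite in all cases.

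By the renewal reward formula, the loss of the $(s,x)$ policy at price $q$ is

$$\frac{k+E\sum_{t<\tau}\gamma^t[\ell(q)+G_q(X_t)]}{E\sum_{t<\tau}\gamma^t}.$$

This is at least 1. Since $\ell(q)\le1-u$,

$$\begin{aligned}
k&\ge E\sum_{t<\tau}\gamma^t\big[u-B(X_t)-h_+(X_{t+1})\big]\\
&=u-B(x)-E\{\gamma^{\tau-1}h_+(X_\tau)\}+E\sum_{1\le t<\tau}\gamma^t\big[u-g(X_t)\big].
\end{aligned} \tag{4}$$

We have $B(x)\le B(z)$ and $\gamma^{\tau-1}h_+(X_\tau)\le h_+(z)/\gamma$, and these two bounds add up to $g_0$. Furthermore, $F=u-g$ on $[s,x]$ and $F=0$ on $(-\infty,s]$. The last sum in (4) is therefore the sum in the statement. ∎

## 4 Bounds

We keep $q$ and $u$ fixed. The function $F$ is not monotone, so Lemma 2 cannot be transferred directly to other prices by stochastic ordering. We first replace $F$ by its nondecreasing envelope

$$\bar F(y)=F(\min\{y,z\}).$$

**Lemma 3** *If $x\ge z$ and $g(x)<u$, then*

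$$\sum_{t\ge1}\gamma^tE\bar F(x-Z_t)\le(k-u+g_0)\exp\Big(\frac{g(x)-g_0}{u-g_0}\Big).$$

**Proof.** For $x=z$ this is Lemma 2(b). Otherwise put

$$\Delta=x-z,\qquad \eta=\frac{g(x)-g_0}{u-g_0},\qquad \omega=\eta/\Delta.$$

Let $Y$ be an independent random variable in $[0,\Delta]$ with $\Pr(Y\ge y)=e^{-\omega y}$ for $0\le y\le\Delta$. It has an atom of mass $e^{-\eta}$ at $\Delta$. We claim that

$$EF(z+Y-d)\ge e^{-\eta}\bar F(x-d)\qquad\text{for every }d\ge0. \tag{5}$$

If $d\ge\Delta$, then $\bar F(x-d)=F(x-d)$, and the atom alone gives (5).

If $d<\Delta$, then $\bar F(x-d)=u-g_0$. Convexity of $g$ gives $F(z+y)\ge(u-g_0)(1-\omega y)$ for $0\le y\le\Delta$. Keeping only the event $\{Y\ge d\}$, we obtain

$$EF(z+Y-d)\ge(u-g_0)\Big[e^{-\omega d}-\omega\int_d^\Delta e^{-\omega y}\,dy\Big]=(u-g_0)e^{-\eta}.$$

This proves (5). To finish, apply Lemma 2(b) at the starting level $z+Y$, average over $Y$, and use (5) with $d=Z_t$. ∎

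A dynamic policy can use its price to steer inventory toward the cheap level $z$, which a single price cannot do. Inequality (5) limits this advantage by randomizing the order-up-to level of the single-price policy.

The next lemma is the main estimate.

**Lemma 4** *Let $a\in(0,1)$ satisfy*

$$(1-\eta)\Big(1-\frac{ae^{-\eta}}{\eta}\Big)\le(1-a)u\qquad\text{for all }0<\eta\le a, \tag{6}$$

*and let $w(y)=(u-g(y)/a)^+$. Then every run satisfies*

$$E\sum_{t\ge0}\gamma^tw(y_t)\mathbf 1\{p_t\le q\}\le\min\{k,1\}+e^a(k-1)^+. \tag{7}$$

**Proof.** By conditioning on the history at the first nonzero term, we may assume that $p_0\le q$ and $w(y_0)>0$. Let $x=\max\{y_0,z\}$ and $\nu=g(x)$. Then

$$g_0\le\nu<au,\qquad w(y_0)\le u-\nu/a.$$

Put

$$W(y)=w(\min\{y,z\}),\qquad \rho=\frac{u-g_0/a}{u-g_0}\in(0,1].$$

The function $W$ is nondecreasing, and $w\le W\le\rho\bar F$. For the second inequality, note that $u-j/a\le\rho(u-j)$ holds at $j=g_0$ and at $j=au$, and hence for all $j$ between them.

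Define $\Phi(y)=\sum_{t\ge0}\gamma^tEW(y-Z_t)$. This function is nonnegative and nondecreasing, and by Lemma 3 it is finite for $y\le x$. It satisfies $\Phi(y)=W(y)+\gamma E\Phi(y-D_q)$. Consequently, for every price $p$ and every $y\le x$,

$$\gamma E\Phi(y-D_p)\le\Phi(y)-W(y)\mathbf 1\{p\le q\}.$$

For $p\le q$ this follows from stochastic ordering, and for $p>q$ from $D_p\ge0$. We sum this inequality along the run from $t=1$. Since $y_0\le x$ and $p_0\le q$,

$$E\sum_{t\ge1}\gamma^tW(y_t)\mathbf 1\{p_t\le q\}\le\gamma E\Phi(y_1)\le\gamma E\Phi(x-D_q)=\sum_{t\ge1}\gamma^tEW(x-Z_t).$$

By Lemma 3, the left side of (7) is therefore at most

$$u-\frac\nu a+\rho\,(k-u+g_0)\exp\Big(\frac{\nu-g_0}{u-g_0}\Big). \tag{8}$$

This expression is convex in $\nu$, so it suffices to bound it at $\nu=g_0$ and at $\nu=au$.

At $\nu=g_0$ it equals $\rho k\le k$, which is at most the right side of (7).

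At $\nu=au$ the exponent is $\eta=a\rho\in(0,a]$, and $u-g_0=(1-a)u/(1-\eta)$. Thus (8) equals

$$\frac{\eta e^\eta}{a}\Big(k-\frac{(1-a)u}{1-\eta}\Big). \tag{9}$$

The quantity (9) is at most $k$ precisely when

$$k(1-\eta)\Big(1-\frac{ae^{-\eta}}{\eta}\Big)\le(1-a)u.$$

By (6), this holds for $k\le1$. As a function of $k$, (9) is affine with slope $\eta e^\eta/a\le e^a$. Hence it is at most $1+e^a(k-1)$ for $k\ge1$. ∎

We need two choices of $a$.

**Lemma 5** *If $\theta\le u\le1$, then (6) holds for $a=\theta$ and for $a=1-0.15/u$.*

**Proof.** For $a=\theta$ we have $e^{-\eta}\ge e^{-\theta}=\theta$. The left side of (6) is then at most

$$(1-\eta)(1-\theta^2/\eta)=1+\theta^2-\eta-\theta^2/\eta\le(1-\theta)^2\le(1-\theta)u,$$

because $u\ge\theta>1/2$.

For $a=1-0.15/u$, the right side of (6) is $0.15$, and $a>0.735$. The convex function $e^{-\eta}/\eta$ lies above its tangent at $2/3$. Since $0.735\cdot\frac32e^{-2/3}>\frac9{16}$, for $0<\eta<1$ we get

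$$\frac{ae^{-\eta}}\eta\ge\frac9{16}\Big(\frac83-\frac52\eta\Big).$$

The left side of (6) is therefore at most

$$\frac{45}{32}(1-\eta)\Big(\eta-\frac{16}{45}\Big)\le\frac{45}{32}\Big(\frac{29}{90}\Big)^2=\frac{841}{5760}<0.15.\qquad∎$$

## 5 Backlogging Case

**Theorem 5.1** *Under Assumptions 1 and 2, for every $k\ge0$ and $0<\gamma\le1$,*

$$L^*\ge(1-\theta)L_1.$$

**Proof.** Normalize $L_1=1$. We verify (3) with $A=1-\theta$.

If $k\le\theta$, every term of (3) is nonpositive by Lemma 2(a). Otherwise, choose parameters as follows:

$$\begin{array}{llll}
k\ge1: & a(u)=\theta, & \Lambda=1, & \varepsilon=0;\\
\theta<k<1: & a(u)=1-0.15/u, & \Lambda=0.72, & \varepsilon=0.28(1-k).
\end{array}$$

In both cases $1-\varepsilon>\theta$ and

$$\int_\theta^1\frac{du}{u\,a(u)}\le\Lambda. \tag{10}$$

Indeed, the integral is $\ln(1/\theta)/\theta=1$ in the first case, and $\ln\frac{0.85}{\theta-0.15}=0.7118\ldots$ in the second.

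*Step 1: moving the holding cost.* Let $u(p)=\min\{1-\ell(p),1-\varepsilon\}$. Then

$$1-\ell(p)-G_p(y)\le u(p)-\Lambda G_p(y).$$

For $k\ge1$ this is an equality. For $k<1$ it says that $\ell(p)+0.28\,G_p(y)\ge\max\{\ell(p),\varepsilon\}$, which follows from Lemma 2(a).

Now charge the holding cost of each period to the following period, as in (2). Discard the shortage cost of period 0 and the holding cost of the last period. The left side of (3) is then at most

$$1-\varepsilon-\theta+E\sum_{1\le t<\tau}\gamma^t\big[u(p_t)-\theta-\Lambda g_{p_t}(y_t)\big]. \tag{11}$$

*Step 2: comparison with a family of single prices.* For $\theta\le u\le1$ let

$$q(u)=\max\{p\in P:\ell(p)\le1-u\},\qquad w_u(y)=\Big(u-\frac{g_{q(u)}(y)}{a(u)}\Big)^+.$$

The maximum exists because the set is compact and nonempty. Measurability in $u$ follows from the monotonicity of $q(u)$ and of $g_p$ in $p$. We claim that, for all $p$ and $y$,

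$$u(p)-\theta-\Lambda g_p(y)\le\int_\theta^{1-\varepsilon}w_u(y)\mathbf 1\{p\le q(u)\}\,\frac{du}u. \tag{12}$$

This is clear if $u(p)\le\theta$. Otherwise, for every $u\in[\theta,u(p)]$ we have $p\le q(u)$, and hence $g_{q(u)}\le g_p$. The right side of (12) is thus at least

$$\int_\theta^{u(p)}\Big(1-\frac{g_p(y)}{u\,a(u)}\Big)du,$$

and (10) gives the claim.

*Step 3: integration.* Insert (12) into (11). For each $u$, apply Lemmas 4 and 5 with $q=q(u)$.

If $k\ge1$, then (11) is at most

$$1-\theta+\big[1+e^\theta(k-1)\big]\ln(1/\theta)=1-\theta+\theta+(k-1)=k.$$

If $\theta<k<1$, it is at most

$$1-\varepsilon-\theta+k\ln\frac{1-\varepsilon}\theta\le1-\theta+k\theta-(1+k)\varepsilon=k+(1-k)\big[1-\theta-0.28(1+k)\big].$$

The bracket is negative, since $0.28(1+\theta)>0.438>1-\theta$. Thus (3) holds, and Lemma 1 completes the proof. ∎

We next show that $\theta$ cannot be lowered.

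**Theorem 5.2** *For $\gamma=1$, the infimum of $L^*/L_1$ over instances with $L_1>0$ that satisfy Assumptions 1 and 2 is $1-\theta$. The infimum is the same over the instances that also satisfy the assumptions of [5]: demand is $\alpha D(p)+\beta$ with $\alpha\ge0$, $E\alpha=1$ and $E\beta=0$; the inverse of $D$ is continuous and strictly decreasing; and revenue is concave in expected demand. As in [5], $\alpha$ and $\beta$ may be dependent.*

**Proof.** Take $k=1$, $c=0$ and an integer $n\ge3$. Let $U$ be uniform on $[0,1]$, and put

$$\xi=U^n/4,\qquad U_0=2-1/\theta\in(0,1),\qquad v_0=U_0^n/8,\qquad\zeta=v_0/8.$$

Prices are indexed by $v\in[v_0,1]$. Demand is

$$D_v=\begin{cases}
v/2&\text{with probability }1/n,\\
1/2+v&\text{with probability }1/n,\\
1/2-(1-v)\xi&\text{with probability }1-2/n,
\end{cases}$$

where the case is selected independently of $U$. Call a period *ordinary* if the third case occurs. Let

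$$h(x)=\frac n\zeta\operatorname{dist}(x,[0,1]),\qquad \ell(v)=1-\frac1{2-v^{1/n}}.$$

*The assumptions hold.* We can write $D_v=Qv+Q_0$ with bounded random variables $Q,Q_0\ge0$ and $EQ>0$. Hence $d=ED_v$ is a positive, increasing, affine function of $v$. Moreover $D_v=\alpha d+\beta$, with $\alpha=Q/EQ$ and $\beta=Q_0-\alpha EQ_0$.

With $j=v^{1/n}\le1$, the derivative $\ell''(v)$ has the sign of $n-1-2j/(2-j)\ge0$. So $\ell$ is convex, and its minimum is $\ell(1)=0$. The revenue $r^*-\ell$ is therefore concave in $d$. Since $\ell'$ is bounded on $[v_0,1]$, the price $(r^*-\ell)/d$ is positive and strictly decreasing in $d$ once $r^*$ is large enough.

*One price.* Fix $v$, and let

$$I=[\,1/2+v-\zeta,\ 1+v/2+\zeta\,].$$

At any level outside $I$, one of the first two demand cases makes the expected inventory cost at least 1.

The length of $I$ is less than $1/2$, and an ordinary demand is at least $1/4$. Hence at most two ordinary periods of a run start in $I$. A second one can occur only if the first has $\xi\ge v/2-2\zeta\ge v/4$. This event has probability at most $1-v^{1/n}$. Each period is ordinary with conditional probability $1-2/n$, so the expected number of periods starting in $I$ is at most

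$$\frac{2-v^{1/n}}{1-2/n}.$$

Take $A=1-2/n$ in (3). A period starting outside $I$ contributes a nonpositive amount. A period starting in $I$ contributes at most

$$A-\ell(v)\le A(1-\ell(v))=\frac{1-2/n}{2-v^{1/n}}.$$

The total is at most $1=k$. Lemma 1 gives $L_1\ge1-2/n$.

*A dynamic policy.* Repeat the following cycle.

1. Order up to $3/2$ and use $v=1$. The period ends at level 1 with probability $1-1/n$. Otherwise it ends at level 0, and the cycle ends.
2. At level 1 use $v=1/2$. End the cycle unless this period is ordinary and has $U\ge U_0$.
3. In the remaining case the level is $1/2+\xi/2$. Use $v=\xi/2=U^n/8\ge v_0$ for one period, and end the cycle.

Every period ends in $[0,1]$, so no inventory cost is incurred. As $n\to\infty$, we have $\ell(1/2)\to0$ and $\ell(U^n/8)\to1-1/(2-U)$. The expected length of a cycle tends to $3-U_0=1+1/\theta$. Its expected loss tends to

$$1+\int_{U_0}^1\Big(1-\frac1{2-U}\Big)dU=\frac1\theta-\ln\frac1\theta=\frac1\theta-\theta.$$

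The ratio of these limits is $1-\theta$. Together with Theorem 5.1, this proves the result. ∎

The example explains the constant. The first period of the cycle accounts for the term $1-\theta$ in (11). The later periods reproduce the integral $\int_\theta^1du/u$. The two add up to the fixed cost $k=1$ exactly when $\theta=\ln(1/\theta)$.

A similar construction shows why the stochastic ordering is needed.

**Proposition 1** *Let $\gamma=1$. If the stochastic ordering in Assumption 1 is replaced by the requirement that $ED_p$ decrease in $p$, then $L^*/L_1$ can be arbitrarily close to zero.*

**Proof.** Take $k=1$, $c=0$ and a small $\pi>0$. For $j=1,\ldots,n$ let $\delta_j=4^{j-n-1}$. Let $D_j$ equal $0$ or $1-\delta_j/2$ with probability $\pi$ each. Otherwise, in an ordinary period, let it equal $\delta_j$. The prices $p_j=1/ED_j$ make mean demand decreasing in price and give $\ell\equiv0$. Put

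$$\zeta=\delta_1/8,\qquad h(x)=\frac{\operatorname{dist}(x,[0,1])}{\pi\zeta}.$$

At price $p_j$, the expected inventory cost is at least 1 outside the interval $[1-\delta_j/2-\zeta,\,1+\zeta]$. This interval is shorter than $\delta_j$, so at most one ordinary period of a run starts in it. As in the previous proof, $L_1\ge1-2\pi$.

Now order up to 1 and charge $p_1,\ldots,p_n$ in turn, ending the cycle early after any period that is not ordinary. Price $p_j$ is used at a level in $[1-\delta_j/3,1]$, so there is no inventory cost. The loss tends to $1/n$ as $\pi\to0$. ∎

## 6 Lost Sales Case

Suppose now that $x_{t+1}=(y_t-d_t)^+$. Each lost unit forfeits its margin $p-c\ge0$ and incurs a penalty $b\ge0$. The holding cost $h$ is nonnegative, convex and unbounded on $[0,\infty)$, with $h(0)=0$. The loss in a period has the same form as before, with

$$G_p(y)=B_p(y)+Eh_+(y-D_p),\qquad B_p(y)=(p-c+b)E(D_p-y)^+.$$

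The system starts empty, and an initial order is optional. Never ordering counts as an $(s,S)$ policy.

**Assumption 3** *Each $ED_p$ is positive. For every $y\ge0$, the unmet fraction of demand $\sigma_p(y)=E(D_p-y)^+/ED_p$ is nonincreasing in $p$.*

In words, a higher price does not lower the fill rate obtained from a given stock. This holds for multiplicative demand, where $\sigma_p(y)=E(\alpha-y/D(p))^+$. It also holds when demand decreases in the hazard rate order, because the densities $\Pr(D_p>x)/ED_p$ are then ordered by likelihood ratio. Examples are Poisson demand and nonnegative additive demand whose noise has an increasing failure rate.

**Theorem 6.1** *In this lost sales model, under Assumptions 1 and 3, $L^*\ge(1-\theta)L_1$ for every $k\ge0$ and $0<\gamma\le1$.*

**Proof.** Normalize $L_1=1$. Never ordering is allowed, so $\ell(p)+B_p(0)\ge1$ for every $p$. Each period before the first order therefore has loss at least 1. It again suffices to prove (3) with $A=1-\theta$, now for runs truncated at zero. Lemma 2(a) is unchanged.

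The function $B_p$ need no longer be monotone in $p$, so we modify the comparison functions. For $u\in[\theta,1]$ and $q=q(u)$, put $r_u=(r^*-1+u)^+$ and

$$B(y)=\Big(\frac{r_u}{ED_q}+b\Big)E(D_q-y)^+,\qquad g(y)=B(y)+h_+(y)/\gamma,\qquad y\in\mathbb R.$$

If $\ell(p)\le1-u$, then $p\le q$ and $r(p)\ge r_u$. Assumptions 1 and 3 give

$$B(y)\le r(p)\sigma_p(y)+bE(D_p-y)^+=B_p(y),\qquad y\ge0. \tag{13}$$

Since $\sigma_q(y)\le1$, we also have

$$\ell(q)+B_q(y)-B(y)=r^*-r(q)+(r(q)-r_u)\sigma_q(y)\le r^*-r_u\le1-u,\qquad y\ge0. \tag{14}$$

At $y=0$, inequality (14) yields $B(0)\ge u$. Thus $g$ is convex, tends to infinity in both directions, and is at least $u$ on $(-\infty,0]$.

It follows that the reorder point in the proof of Lemma 2(b) is nonnegative. Every period of that cycle starts at a positive level, and (14) gives (4). Hence Lemmas 2(b), 3 and 4 hold for the new $g$. Truncating a run at zero does not change the sum in (7), because $w$ vanishes on $(-\infty,0]$.

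Finally, use this $g$ in place of $g_{q(u)}$ in the proof of Theorem 5.1. The only comparison between prices made in Step 2 is supplied by (13). The rest of the proof applies as written. ∎

## 7 Continuous Review Case

We now let price control the rate of purchases but not their sizes. Purchases occur at a Poisson rate $\lambda(p)>0$, which is continuous on $P$. Their sizes are positive, independent and identically distributed with finite mean. The net revenue rate $r(p)$ defines $r^*$ and $\ell(p)$ as before.

Shortages are backlogged. Inventory cost accrues at a rate $h\ge0$ that is quasi-convex and tends to infinity in both directions. Decisions are made at time zero, when an order is placed, and immediately after each purchase. The loss of a policy is the lower limit, as $n\to\infty$, of its expected loss up to the $n$th purchase divided by the expected time of that purchase.

Let $L_m$ be the infimum of the loss over $(s,S,p)$ policies that use at most $m$ different prices. Either convention for ordering at the point $s$ itself is allowed. We need one inequality.

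**Lemma 6** *Let $\mu$ be a finite measure on $[0,1)$, and let $K(u)=\int(u-y)^+\mu(dy)$. Then*

$$\int\ \sup_{u\le1,\ K(u)>0}\frac{((u-y)^+)^2}{K(u)}\ \mu(dy)\le1.$$

**Proof.** By continuity in $u$ and monotone convergence, it suffices to consider finitely many points $u_1<\dots<u_n\le1$ with $K(u_1)>0$. Define

$$f_i(y)=\frac{(u_i-y)^+}{K(u_i)},\qquad H_i(y)=(u_i-y)f_i(y),\qquad M_i=\int yf_i(y)\,\mu(dy).$$

Each $f_i$ is a probability density with respect to $\mu$, and $\int H_n\,d\mu=u_n-M_n$.

Since $K(u_{i+1})>K(u_i)$, there is a real number $z_i<u_i$ at which $f_i$ and $f_{i+1}$ take a common value $\phi>0$. We have $f_i\ge f_{i+1}$ to the left of $z_i$, and $f_i\le f_{i+1}$ to the right. We claim that

$$(H_i(y)-H_{i+1}(y))^+\le(z_i-y)(f_i(y)-f_{i+1}(y)). \tag{15}$$

The right side is nonnegative. The left side vanishes for $y\ge z_i$. For $y<z_i$,

$$H_i(y)-H_{i+1}(y)=(z_i-y)(f_i(y)-f_{i+1}(y))-\phi\,(u_{i+1}-u_i),$$

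which proves (15).

The right side of (15) integrates to $M_{i+1}-M_i$. Therefore

$$\int\max_iH_i\,d\mu\le\int H_n\,d\mu+\sum_{i<n}\int(H_i-H_{i+1})^+d\mu\le u_n-M_1\le1.\qquad∎$$

**Theorem 7.1** *In this continuous review model,*

$$L^*\ge\tfrac34L_1\qquad\text{and}\qquad L^*\ge\Big(1-\frac1{2m}\Big)L_m\quad\text{for every }m\ge1.$$

*For every $m\ge1$ and $\varepsilon>0$ there is an instance, with unit purchases and quasi-convex $h$, in which $L^*/L_m\le1-\frac1{4m}+\varepsilon$. In particular, the constant $3/4$ is best possible.*

**Proof.** We may assume that $L_m=1$. Put $u_p=1-\ell(p)$. Fix a starting level $x$, let $Z_n$ be the total size of the first $n$ purchases, and define

$$\mu(J)=\sum_{n\ge0}\Pr\{h(x-Z_n)\in J\},\qquad J\subset[0,1).$$

This measure is finite because $\{h<1\}$ is bounded. It does not depend on the prices charged.

For every nonempty menu $M\subset P$ of at most $m$ prices,

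$$\int\max_{p\in M}\frac{(u_p-y)^+}{\lambda(p)}\,\mu(dy)\le k. \tag{16}$$

To see this, note that only the levels in the bounded interval $\{h<\max_{p\in M}u_p\}$ contribute. Condition on the first such level visited, say $S$. Consider the policy that orders up to $S$ on leaving the interval and charges a maximizing price from $M$ at each level. Its loss is at least 1, and the renewal reward formula gives (16).

By the cycle argument of Lemma 1, we have $L^*\ge1-\delta$ provided that, for every $x$,

$$\int\sup_{p\in P}\frac{(u_p-y-\delta)^+}{\lambda(p)}\,\mu(dy)\le k. \tag{17}$$

*One price.* By (16), $1/\lambda(p)\le k/K(u_p)$ whenever $K(u_p)>0$. The prices with $K(u_p)=0$ contribute nothing outside a common $\mu$-null set. We now use $(j-\frac14)^+\le(j^+)^2$, an inequality familiar from the $4/3$ bound for selfish routing [14]. Lemma 6 then yields (17) with $\delta=1/4$.

*Several prices.* We use a randomly shifted grid, in the spirit of [11]. Let $U$ be uniform on $(0,1)$. For $i=1,\ldots,m$, place in $M$ a price that minimizes $\lambda(p)$ subject to $u_p\ge(i-U)/m$.

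Given any $p$, round $u_p$ down to a point $\hat u$ of the lattice $(\mathbb Z-U)/m$. Then $E\hat u=u_p-1/(2m)$. If $\hat u>0$, it is one of the $m$ grid points. In either case, the integrand in (16) is at least $(\hat u-y)^+/\lambda(p)$. Take expectations over $U$, apply Jensen's inequality, and then take the supremum over $p$. This gives (17) with $\delta=1/(2m)$.

*The example.* Let $N\ge2$ be an integer. Starting at zero, place consecutive half-open intervals $I_0,\ldots,I_{2m-1}$, where $I_j$ has length $N^j$. Let $h=j/(2m)$ on $I_j$, and $h(x)=1+|x|$ elsewhere. For $i=0,\ldots,2m-1$, let price $i$ have

$$\lambda_i=N^i,\qquad \ell_i=1-\frac{i+1}{2m}.$$

With $c=0$ and $r^*=2$, the prices $(2-\ell_i)/\lambda_i$ decrease as the rates increase. Put $k=\frac12+2m/N$.

Credit one unit per unit of time. Crossing $I_j$ at price $i$ then yields the expected surplus

$$N^{j-i}\,\frac{i+1-j}{2m}.$$

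This equals $1/(2m)$ for $i=j$ and is at most $1/N$ otherwise. With $m$ prices, the surplus of a cycle is thus at most $k$, so $L_m\ge1$.

On the other hand, one can cross all the intervals in every cycle, charging price $j$ on $I_j$. Each interval takes expected time 1 and has loss rate $1-1/(2m)$. Hence

$$L^*\le1-\frac1{2m}+\frac k{2m}=1-\frac1{4m}+\frac1N.\qquad∎$$

## 8 Concluding Remarks

In the stationary periodic review model with zero lead time, convex inventory costs and stochastically decreasing demand, dynamic pricing recovers at most a fraction $\theta$ of what the best single price loses. For backlogging and average profit, this fraction is exact. In the continuous review model of Section 7, where price changes only the timing of purchases, the exact fraction is $1/4$.

These guarantees compare losses relative to $r^*$, not ratios of profits. The example of Theorem 5.2 uses dependent demand perturbations and a cost that rises steeply outside a storage range. The example of Theorem 7.1 uses a nonconvex cost. We have not determined the best constants for linear holding and shortage costs, for a fixed discount factor below one, for lost sales, or for $m\ge2$ prices.
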